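# Fairness Guarantees in Offline Contextual Bandits: A Classification of the Continuous Definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Seldonian algorithm returns an unfair policy with probability at most $\delta$, and may decline to return any policy. We determine which continuous fairness definitions such algorithms can enforce from logged bandit data. A definition may be any weakly continuous function of the joint distribution of people's features, decision probabilities and individual reward distributions. We assume finitely many actions, bounded rewards, a countable policy class, and a known behavior policy bounded away from zero.

A definition admits consistent Seldonian algorithms, for all policy classes and tolerances, if and only if hidden variation between people can never increase its measure of unfairness. For parity definitions and convex individual definitions, this holds exactly when the definition is a uniform limit of expressions in the language of the RobinHood algorithm.

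With $S$ contexts, a fixed number of policies and a fixed margin, the data required is either bounded in $S$ or $\Theta(S/\log S)$, apart from boundary cases. For nonatomic context distributions, one algorithm asymptotically matches the expected reward of every Seldonian algorithm, up to an arbitrarily small slack in the tolerance. Finally, two conditionally independent logged decisions per person make every continuous definition enforceable. We make no claim of computational efficiency.

## 1 Introduction

Policies learned from logged decisions are used to allocate loans, instruction and medical care. Those who deploy them need evidence that they are fair, and different applications call for different meanings of fairness. The Seldonian framework [1] lets the user supply the definition and requires the algorithm to respect it with high probability. Metevier et al. [2] brought the framework to offline contextual bandits. Their algorithm, RobinHood, accepts arithmetic expressions in *base variables*, principally quantities that have unbiased estimators. When it cannot establish fairness, it answers *No Solution Found* (NSF).

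Metevier et al. ask for three things: user-chosen definitions, a high probability guarantee, and a solution once there is enough data. It has remained unclear for which definitions all three are possible. Their language covers the familiar group criteria. Many definitions that are natural for bandits instead concern each person's own prospects. Examples are that nobody be made worse off in expectation, that a less qualified person not be favored [3], and that outcomes be close to the best possible. For quantities like these, RobinHood asks the user to provide confidence bounds. Can useful bounds exist? If not, can an algorithm of a different design do without them?

We answer these questions for all continuous definitions, in the setting of Section 2. Our contributions are:

**1)** We give a necessary and sufficient condition for a definition to be enforceable. For parity definitions and convex individual definitions, it shows that RobinHood's language is complete up to uniform approximation.

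**2)** We prove a gap theorem. With a fixed number of policies and a fixed margin, and apart from boundary cases, the data requirement on $S$ contexts is either bounded or of order $S/\log S$.

**3)** We give an algorithm, `Sherwood`, whose asymptotic reward is optimal in every environment with nonatomic contexts, up to an arbitrarily small slack in the tolerance. This holds even for definitions that are not enforceable. We also find the optimal reward as $\delta\to0$. `Sherwood` can succeed when no single policy can pass a valid safety test.

**4)** We show that a second, conditionally independent decision for each logged person makes every continuous definition enforceable.

## 2 Contextual Bandits and Populations

Contexts lie in $\mathcal X$, which is $\mathbb R^q$ or a finite subset of it. The action set $\mathcal A$ is finite, and rewards lie in $[0,1]$. The behavior policy is known and satisfies $\pi_b(x,a)\ge\beta$ for a fixed $\beta\in(0,1/|\mathcal A|]$. All maps are Borel.

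**Types.** A *type* $t=(t_a)_{a\in\mathcal A}$ lists one reward distribution for each action. The set $T$ of types is convex, and is compact in the weak topology. For $j=(a,k)$ with $k\ge0$, let $m_j(t)=\int y^k\,t_a(dy)$. These moments determine $t$.

An *environment* $P=(d_X,\tau)$ consists of a context distribution and a map $\tau:\mathcal X\to T$. We write $\mu_a(x)$ for the mean reward of action $a$ in context $x$. The log $D$ has $n$ independent records $(X,A,R)$, with $X\sim d_X$, $A\sim\pi_b(X,\cdot)$ and $R\sim\tau(X)_A$.

**Profiles.** Each policy $\theta$ has a known *profile map* $\phi_\theta:\mathcal X\to\mathcal U$, where $\mathcal U\subseteq[0,1]^{\mathbb N}$ is compact. Certain fixed coordinates of the profile are the action probabilities $\pi_\theta(x,\cdot)$. The other coordinates may hold protected attributes, further features, or the decisions that would be made if an attribute were changed. The *population* induced by $\theta$ is
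$$\nu_\theta=\operatorname{Law}\big(\phi_\theta(X),\tau(X)\big).$$
We call any probability measure on $\mathcal U\times T$ a population. Populations form a compact metrizable space under weak convergence.

A *problem* consists of $\mathcal X$, $\pi_b$, and a countable class $\Theta$ of policies with their profile maps. All networks with rational weights form one such class. The expected reward of $\theta$ is $r(\theta)$, and we set $r(\mathrm{NSF})=0$.

**Base variables.** For $j=(a,k)$, let $w_j=R^k\,\mathbb I(A=a)/\pi_b(X,a)\in[0,1/\beta]$. For any known $f:\mathcal X\to[0,1]$, the *base variable* $\mathbf E[f(X)m_j(\tau(X))]$ has the unbiased estimator $f(X)w_j$.

If $f$ is a monomial in the profile coordinates, the base variable is $\int f(u)m_j(t)\,d\nu_\theta$, and we call it a *profile variable*. Two populations are *equivalent* if all their profile variables agree.

## 3 Problem Statement

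An *unfairness measure* is any weakly continuous real function $G$ of the population. Given a tolerance $\epsilon$, policy $\theta$ is *fair* if $G(\nu_\theta)\le\epsilon$. We call $G$ *expressible* if it is a uniform limit of polynomials in the profile variables. These polynomials are expressions in RobinHood's language.

Statistical parity and group reward constraints are expressible once denominators are cleared. The following are also unfairness measures. Here $\mathcal A=\{0,1\}$, action $0$ is the status quo, $\pi=\pi_\theta(X,1)$, and primes denote an independent person:
$$G_{\rm harm}=\mathbf E\big[\pi\,(\mu_0-\mu_1)_+\big],\qquad G_{\rm merit}=\mathbf E\big[(\pi-\pi')_+(\mu_1'-\mu_1)_+\big],\qquad G_{\rm regret}=\mathbf E\big[\max_a\mu_a\big]-r(\theta).$$
Continuity excludes sharp indicators, such as the exact fraction of people harmed. It allows their ramp approximations.

A possibly randomized algorithm maps $D$ to $\hat\theta\in\Theta\cup\{\mathrm{NSF}\}$.

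- It is *$\delta$-Seldonian* if, in every environment, it returns an unfair policy with probability at most $\delta$.
- It is *consistent* if it returns a fair policy with probability tending to one in every environment where some $\theta$ has $G(\nu_\theta)<\epsilon$.

We call $G$ *enforceable* if, for every problem, every $\epsilon$ and every $\delta\in(0,1)$, some algorithm is consistent and is $\delta$-Seldonian for all $n$. This formalizes the three requirements of [2].

Our answer uses one relation between populations. We say that $\nu'$ is a *spread* of $\nu$ if there are random variables with $(U,t)\sim\nu$, $(U,t')\sim\nu'$ and
$$\mathbf E[m_j(t')\mid U,t]=m_j(t)\quad\text{for all }j.$$
For example, applicants who each repay with probability $1/2$ can be spread into two equal sets, one that always repays and one that never does.

The corresponding notion for an environment is a *refinement*. This is a kernel $\kappa$ from $\mathcal X$ to $T$ with $\int m_j\,d\kappa_x=m_j(\tau(x))$ for all $j$ and $d_X$-almost all $x$. Let $\nu_\theta^\kappa$ be the law of $(\phi_\theta(X),t')$ when $t'\sim\kappa_X$. It is a spread of $\nu_\theta$.

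## 4 Sherwood Algorithm

Like RobinHood, `Sherwood` assesses fairness only through confidence intervals for base variables. It differs in two ways. It generates its own base variables, and it certifies a lottery over policies.

**Constructing base variables.** Let $e(x)\in[0,1]^{\mathbb N}$ list all coordinates of all the profiles $\phi_\theta(x)$, together with the coordinates of $x$ mapped homeomorphically into $(0,1)$. Enumerate as $z_1,z_2,\dots$ the base variables whose function $f$ is a monomial in $e(x)$, including the constant monomial. Enumerate $\Theta$, and let $\Theta_n$ contain its first $n$ policies, or all of them if there are fewer.

**Algorithm 1** `Sherwood`$(D,G,\epsilon,\delta,b)$, with lottery budget $b\in[0,\delta]$

1. Compute the importance-weighted sample means $\hat z_1,\dots,\hat z_n$, and $\hat r(\theta)$ for $\theta\in\Theta_n$. Set $c_n=\beta^{-1}\sqrt{\ln(4n^2/\delta)/(2n)}$.
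2. Call $B\subseteq\Theta_n$ *suspect* if some environment $Q$ makes every policy in $B$ unfair and has $|z_k(Q)-\hat z_k|<c_n$ for all $k\le n$.
3. Choose weights $\ell\ge0$ on $\Theta_n$ to maximize $\sum_\theta\ell(\theta)\hat r(\theta)$, subject to $\ell(\Theta_n)\le1$ and $\ell(B)\le b(1-1/n)$ for every suspect $B$. Break ties in favor of larger total weight.
4. Return $\theta$ with probability $\ell(\theta)$, and NSF with the remaining probability.

**Why the search is restricted.** Searching only $\Theta_n$ prevents overfitting. Some restriction is needed, because the consistency theorem of [2] does not hold as stated.

To see this, let $X$ be uniform on $[0,1]$, let approval earn $1$ and rejection earn $0$, and require an approval rate of at most $1/2$. Let $\Theta$ contain the policy that rejects everyone. Add all policies that reject exactly on a finite union of rational intervals of total length at most $1/10$. The assumptions of [2] hold, with singletons as the partition in their Assumption 1. For large samples, however, RobinHood's candidate selection prefers a policy of the second kind that fits the sample, and every such policy is unfair. We do not rely on that theorem.

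## 5 Theoretical Analyses

**Proposition 1** (Fairness Guarantee)**.** *For every $n$ and every environment, `Sherwood` returns an unfair policy with probability at most $\delta/n+b(1-1/n)\le\delta$.*

**Proof.** By Hoeffding's inequality, all estimates in step 1 have error less than $c_n$ with probability at least $1-\delta/n$. Call this event *coverage*. Under coverage, the true environment shows that the set of unfair policies in $\Theta_n$ is suspect. That set therefore has weight at most $b(1-1/n)$. $\square$

Suppose that $\mathcal U=\{0,1\}\times\mathcal U'$, where the first coordinate is a group label. A *parity measure* has the form $p_0p_1|H(\nu^0)-H(\nu^1)|$. Here $p_g$ is the mass of group $g$, $\nu^g$ is its conditional population on $\mathcal U'\times T$, and $H$ is any weakly continuous statistic.

**Theorem 1** (Classification)**.** *Let $G$ be an unfairness measure.*

*(a) $G$ is enforceable if and only if no spread increases $G$. In that case `Sherwood` with $b=0$ is consistent.*

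*(b) $G$ is expressible if and only if no spread changes $G$.*

*(c) If $G$ is a parity measure, or if no spread decreases $G$, then $G$ is enforceable if and only if it is expressible.*

**Proof.** See Appendix B.

By Jensen's inequality, part (c) applies to every average of a continuous individual cost that is convex in the type. It also applies to pairwise costs that are convex in each type. These are the *convex individual definitions*.

We next ask how much data is needed. Fix levels $\alpha<\epsilon$, a number of policies $M\ge1$, and $\delta\in(0,1/4]$. Let $N(S)$ be the least $n$ with the following property. Every problem with at most $S$ contexts and at most $M$ policies has a $\delta$-Seldonian algorithm on $n$ records that returns a policy with probability at least $1-\delta$ whenever $\min_\theta G(\nu_\theta)\le\alpha$. The context distribution is unknown.

**Theorem 2** (Data Requirement)**.** *Let $G$ be an unfairness measure.*

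*(a) If no equivalent populations have $G(\nu)\le\alpha$ and $G(\nu')\ge\epsilon$, then $N(S)\le C\ln(M/\delta)$ for all $S$. The constant $C$ depends only on $G,\alpha,\epsilon,\beta$.*

*(b) If some equivalent populations have $G(\nu)<\alpha$ and $G(\nu')>\epsilon$, then $N(S)=\Theta(S/\ln S)$ as $S\to\infty$ with the other parameters fixed.*

*In particular, $G$ is expressible if and only if $N(S)=o(S/\ln S)$ for all $\alpha<\epsilon$.*

**Proof.** See Appendix C.

If the condition in (a) fails at $(\alpha,\epsilon)$, then the condition in (b) holds at $(\alpha+s,\epsilon-s)$ for every $s>0$. Each line on which $\alpha+\epsilon$ is constant thus has at most one point covered by neither part. These are the boundary cases.

Even when $G$ is not enforceable, a Seldonian algorithm may return useful policies. To describe the best of them, fix a problem and an environment $P$. Let $W(\delta,\epsilon)$ be the supremum of $\mathbf E_P[r(\hat\theta)]$ over all sample sizes and all algorithms that are $\delta$-Seldonian for tolerance $\epsilon$. These competitors may be designed specifically for $P$.

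A *relaxed policy* is a kernel $\rho$ from $\mathcal X$ to $\mathcal U$ such that $d_X(dx)\rho_x(du)$ is a weak limit of laws of $(X,\phi_{\theta_i}(X))$ with $\theta_i\in\Theta$. Its reward $r(\rho)$ is the reward obtained by drawing the profile from $\rho_X$. Define
$$\nu_\rho^\kappa=\int\rho_x\otimes\kappa_x\;d_X(dx),\qquad V(\epsilon)=\sup\Big\{r(\rho):\ G(\nu_\rho^\kappa)\le\epsilon\text{ for every refinement }\kappa\Big\},$$
with $\sup\emptyset=0$.

**Theorem 3** (Optimal Reward)**.** *Let $G$ be an unfairness measure, and let $d_X$ be nonatomic. Let $\hat\theta_n$ be the output of `Sherwood` with tolerance $\epsilon$ and $b=\delta\in(0,1)$.*

*(a) For every $\epsilon'<\epsilon$,*
$$\liminf_{n\to\infty}\mathbf E[r(\hat\theta_n)]\ \ge\ \max\{W(\delta,\epsilon'),\,V(\epsilon')\}.$$

*(b) For every $v>V(\epsilon)$ there is a finite $m$, independent of $n$ and $\delta$, such that every $\delta$-Seldonian algorithm has $\Pr_P(r(\hat\theta)\ge v)\le m\delta$.*

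*Consequently $\lim_{\delta\to0}W(\delta,\epsilon)=V(\epsilon)$ for all but countably many $\epsilon$.*

**Proof.** See Appendix D.

The obstruction in Theorem 1 comes from seeing each person only once.

**Theorem 4** (Repeated Decisions)**.** *Suppose each logged context comes with two action–reward pairs that are conditionally independent given the context. Then every unfairness measure is enforceable.*

**Proof.** See Appendix B.

## 6 Applications

**Individual definitions.** No spread decreases $G_{\rm harm}$, $G_{\rm merit}$ or $G_{\rm regret}$. Consider a population in which $\pi$ is not constant and all rewards are fair coin flips. All three measures vanish. All three become positive when the coin flips are fixed in advance, independently of each other and of $\pi$, and this operation is a spread.

So none of the three is enforceable, and each needs $\Theta(S/\ln S)$ records at suitable levels. The last measure is the comparison with the best possible reward proposed in Appendix G of [2], in the case where the comparison class is unrestricted.

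**Tutoring without harm.** Take $G_{\rm harm}$ with binary rewards and nonatomic contexts. The cost $(\mu_0-\mu_1)_+$ is at most the concave function $\min(\mu_0,1-\mu_1)$. By Jensen's inequality, no refinement has a larger average cost than this. Equality is attained by fixing both rewards in advance so that the pair $(1,0)$ is as likely as possible. If $\Theta$ is dense in $L^1(d_X)$ among all policies, it follows that for $\epsilon\ge0$,
$$V(\epsilon)=\sup_{\pi:\mathcal X\to[0,1]}\Big\{\mathbf E[\mu_0+\pi(\mu_1-\mu_0)]:\ \mathbf E[\pi\min(\mu_0,1-\mu_1)]\le\epsilon\Big\}.$$

Suppose a new tutorial raises every student's pass probability from $0.4$ to $0.6$, and let $\epsilon=0.01$. No policy harms anyone. Yet by Lemma 1 in Appendix A, a $\delta$-Seldonian algorithm gives the new tutorial to more than $2.5\%$ of students with probability at most $\delta$, however large the log.

**Selection without a safety test.** Let
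$$G=\sup_h\ -\operatorname{Cov}\big(\pi,h(\mu_1)\big),$$
where $h:[0,1]\to[0,1]$ is nondecreasing and 1-Lipschitz. This measures how far selection favors the less qualified on any such scale of merit. Let $X$ be uniform on $[0,1]$, let all rewards be fair coin flips, and let $0<\epsilon<1/16$. Policy $\theta_i$ takes the action given by the $i$th binary digit of $x$.

Refine $\mu_1$ into the values $0$ and $1$ on the people whom $\theta_i$ selects. Taking $h(y)=\min(y,1/2)$ gives $G\ge1/16$. By Lemma 1, no valid level-$\delta$ test accepts $\theta_i$ with probability above $\delta$. An algorithm that selects a policy and then applies such a test to independent data therefore returns NSF with probability at least $1-\delta$.

The policies $\theta_i$ converge to the relaxed policy that flips a fair coin. That relaxed policy has $G=0$ under every refinement, so $V(0)=1/2$. Every policy has reward $1/2$, so Theorem 3 shows that `Sherwood` returns a policy with probability tending to one.

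## 7 Related Work

Generalization bounds for fairness constraints usually concern expectations of observed quantities [4, 5]. Recent work studies the sampling cost of selecting a policy under subpopulation constraints [6] and compares that cost across fairness metrics [7]. We ask which definitions can be guaranteed at all, and we allow them to depend on unobserved individual reward distributions.

The closest impossibility result is due to Barber [8]. She shows that distribution-free confidence intervals for a conditional probability cannot shrink in general when the features are nonatomic. Lemma 1 adapts her idea of hiding variation between people. Lee and Barber [9] treat discrete features, and Müller, Luo and Barber [10] treat bounds on the best risk in a model class. Outcome indistinguishability [11] starts from a similar observation about individual probabilities. One-sided inference for semicontinuous functionals goes back to Donoho [12], and Dembo and Peres [13] give topological criteria for testability.

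We add a matching algorithm and a classification of all continuous definitions, for algorithms that choose their own output. The last example of Section 6 shows that impossibility results for testing do not settle this question. Relaxed policies are Young measures, familiar from optimal control. The lottery in that example resembles the hashing of stochastic classifiers in [14].

The $S/\log S$ threshold is known for entropy, $L_1$ distance and related properties [15, 16, 17]. Paul Valiant [18] gave general, slightly weaker lower bounds for symmetric properties. Appendix C uses the moment matching and polynomial approximation methods of [15, 16, 17]. Its new ingredient is one construction that disguises *any* two equivalent populations, which gives the exact order for every continuous definition at once.

The quantity $\min(\mu_0,1-\mu_1)$ is the Fréchet bound for counterfactual harm [19], and Jin and Egami [20] optimize policies under worst-case harm constraints. In those works the harm is not identified. The measure $G_{\rm harm}$ is identified, yet guaranteeing it forces the same bound. Repeated observations have been used to measure hidden variation in [9, 21, 22], and Theorem 4 applies that idea.

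## A Supporting Lemmas

**Lemma 1** (Hidden Refinements)**.** *Let $P$ have nonatomic $d_X$, and let $\kappa$ be a refinement of $P$. For every $n$, every $\delta$-Seldonian algorithm satisfies*
$$\Pr_P\big(\hat\theta\in\{\theta:G(\nu_\theta^\kappa)>\epsilon\}\big)\le\delta.$$

*Proof.* Choose a Borel map $\Gamma$ such that $\Gamma(x,\xi)\sim\kappa_x$ when $\xi$ is uniform on $[0,1]$. Partition $\mathcal X$ into $k$ cells of mass $1/k$, and draw independent uniform labels $\xi_1,\dots,\xi_k$. Let $Q_k$ be the random environment with context distribution $d_X$ and type $\Gamma(x,\xi_i)$ on cell $i$.

For continuous $h$, the integral of $h$ against the population of $\theta$ in $Q_k$ is a sum of $k$ independent terms, each bounded by $\|h\|_\infty/k$. Its mean is $\int h\,d\nu_\theta^\kappa$. So this population converges to $\nu_\theta^\kappa$ in probability.

Let $B$ be a finite set of policies with $G(\nu_\theta^\kappa)>\epsilon$. With probability $1-o(1)$, all of them are unfair in $Q_k$. On a log from $Q_k$, averaged over the labels, the algorithm therefore outputs a member of $B$ with probability at most $\delta+o(1)$.

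The $n$ contexts fall in distinct cells with probability at least $1-n^2/k$. Given such contexts, the records are independent after averaging over the labels. The reward law at $(x,a)$ is $\int t_a\,\kappa_x(dt)=\tau(x)_a$. The averaged log is thus within total variation distance $n^2/k$ of a log from $P$.

Letting $k\to\infty$ gives $\Pr_P(\hat\theta\in B)\le\delta$. Since $\Theta$ is countable, we may take the supremum over $B$. $\square$

**Lemma 2** (Only Refinements Survive)**.** *Let $P$ be any environment, and let $B\subseteq\Theta$ be finite. Suppose no refinement $\kappa$ has $G(\nu_\theta^\kappa)\ge\epsilon$ for all $\theta\in B$. Then for all large $n$, under coverage, $B$ is not suspect.*

*Proof.* Suppose otherwise. Then for infinitely many $n$ there is an environment $Q_n$ that makes all of $B$ unfair and has $|z_k(Q_n)-z_k(P)|<2c_n$ for $k\le n$. Along a subsequence, the joint law of $e(X)$ and the type under $Q_n$ converges to a law $\Lambda$ on the compact space $[0,1]^{\mathbb N}\times T$. Since $c_n\to0$,
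$$\int f(e)\,m_j(t)\,d\Lambda=\mathbf E_P\big[f(e(X))\,m_j(\tau(X))\big]$$
for all monomials $f$ and all $j$. Monomials determine finite measures on $[0,1]^{\mathbb N}$, so the identity extends to all bounded Borel $f$.

Taking $m_j\equiv1$ shows that the first marginal of $\Lambda$ is the law of $e(X)$ under $P$. Put $\kappa_x=\Lambda(\cdot\mid e(x))$. Because $x$ can be recovered from $e(x)$, the identity says that $\kappa$ is a refinement.

Each profile is a coordinate projection of $e$. So the population of $\theta$ in $Q_n$ converges to $\nu_\theta^\kappa$ along the subsequence. Hence $G(\nu_\theta^\kappa)\ge\epsilon$ for all $\theta\in B$, a contradiction. $\square$

**Lemma 3** (Finite Separation)**.** *Let $\mathcal K$ be a compact set of pairs of populations, and let $\mathcal H$ be a family of continuous functions. Suppose the two members of each pair give different integrals to some $h\in\mathcal H$. Then there are $h_1,\dots,h_I\in\mathcal H$ and $\eta>0$ such that each pair differs by more than $2\eta$ on some $h_i$.*

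*Proof.* The open sets $\{|\int h\,d\nu-\int h\,d\nu'|>2\eta\}$, for $h\in\mathcal H$ and $\eta>0$, cover $\mathcal K$. Take a finite subcover. $\square$

A *product monomial* is a function $f(u)\psi(t)$, where $f$ is a monomial in the profile coordinates and $\psi$ is a monomial in the moments $m_j$. By the Stone–Weierstrass theorem, product monomials distinguish any two distinct populations.

## B Proofs of Theorems 1 and 4: Enforceability

**Theorem 1(a).** Suppose no spread increases $G$, and let $G(\nu_\theta)<\epsilon$. Then $G(\nu_\theta^\kappa)<\epsilon$ for every refinement. By Lemma 2, with probability tending to one, $\{\theta\}$ is not suspect. Subsets of suspect sets are suspect, so no suspect set contains $\theta$.

Any unused weight can then be placed on $\theta$ without lowering the objective. Step 3 therefore assigns total weight one. With $b=0$, the output is unfair with probability at most $\delta/n$. So `Sherwood` is consistent.

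Conversely, let $\nu'$ be a spread of $\nu$ with $G(\nu)<\epsilon<G(\nu')$. Take $X$ uniform on the unit cube, and a single policy $\theta$. Choose Borel maps with $(\phi_\theta(X),\tau(X))\sim\nu$. Let $\kappa_x$ be the conditional law of $t'$ given $(U,t)=(\phi_\theta(x),\tau(x))$.

This is a refinement with $\nu_\theta^\kappa=\nu'$. By Lemma 1, a $\delta$-Seldonian algorithm returns $\theta$ with probability at most $\delta$ for every $n$. It is not consistent.

**Theorem 1(b).** Spreads preserve profile variables, so they preserve every expressible $G$.

For the converse, observe that $\nu$ is a spread of $\nu^\circ=\operatorname{Law}(U,\mathbf E[t\mid U])$. Equivalent populations have the same law of $U$ and the same conditional moments given $U$. They therefore have the same $\nu^\circ$. If no spread changes $G$, it follows that $G$ is constant on equivalence classes.

The profile variables define a continuous map from the compact space of populations into $[0,1]^{\mathbb N}$. Since $G$ is constant on the fibers of this map, it is a continuous function on the compact image. By Stone–Weierstrass, it is a uniform limit of polynomials in the profile variables.

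**Theorem 1(c).** Expressible measures are enforceable by (a) and (b). If $G$ is enforceable and no spread decreases it, then no spread changes it, so it is expressible.

Now let $G$ be an enforceable parity measure. Give two groups of equal mass the same conditional population, so that $G=0$. Apply any spread to one group. By (a), $G$ stays zero. So no spread changes $H$. A spread of the whole population preserves the group masses and spreads each group, so no spread changes $G$. $\square$

**Theorem 4.** Add the quantities $\mathbf E[m_j(\tau(X))^2]$ to the list $z_1,z_2,\dots$. The product of the two values of $w_j$ for a context is an unbiased estimator with values in $[0,\beta^{-2}]$. Replace $c_n$ by $c_n/\beta$, so that Proposition 1 still holds.

The refinement constructed in the proof of Lemma 2 now also satisfies
$$\mathbf E\int m_j^2\,d\kappa_X=\mathbf E\big[m_j(\tau(X))^2\big].$$
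Thus every $m_j$ has variance zero under $\kappa_x$, and $\kappa_x$ is the point mass at $\tau(x)$, for almost all $x$. Hence $\nu_\theta^\kappa=\nu_\theta$. Under coverage, any $\theta$ with $G(\nu_\theta)<\epsilon$ is eventually not suspect. Consistency follows as in Theorem 1(a). $\square$

## C Proof of Theorem 2: Data Requirement

Apply Lemma 3 to the pairs with $G(\nu)\le\alpha$ and $G(\nu')\ge\epsilon$. Estimate the $I$ resulting integrals for each policy. Return any policy whose estimates are all within $\eta$ of the integrals of some population with $G\le\alpha$. Return NSF if there is none.

If all estimates have error at most $\eta$, then every policy with $G(\nu_\theta)\le\alpha$ qualifies, and no unfair policy qualifies. It therefore suffices to attain this accuracy with probability $1-\delta$.

Under the hypothesis of (a), the integrals can be taken to be profile variables. By Hoeffding's inequality, $n\ge\ln(2IM/\delta)/(2\beta^2\eta^2)$ suffices. This proves (a).

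The last sentence of the theorem follows from (a) and (b). Indeed, Appendix B shows that $G$ is expressible exactly when it is constant on equivalence classes. It remains to prove (b).

### C.1 Upper Bound

Use product monomials in Lemma 3, and write $p_x=d_X(\{x\})$. We must estimate a fixed number of quantities of the form
$$\sum_x p_x\,f_x\prod_{i=1}^{J-1}m_{j_i}(\tau(x)),$$
where the $f_x\in[0,1]$ are known. We show that $n=\lceil CS/\ln S\rceil$ records give error at most $\eta$ with probability $1-o(1)$, if $C$ is large. Implied constants below depend only on $J$, and $|\cdot|$ denotes the $\ell_1$ norm of a vector.

**Poisson counts.** Choose $j_0$ with $m_{j_0}\equiv1$. Use a $\operatorname{Poisson}(n/2)$ number of records, which exceeds $n$ with probability $o(1)$. Assign each record a uniform index $i\in\{0,\dots,J-1\}$ and one of two halves at random. Keep the record with probability $\beta w_{j_i}$.

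This gives count vectors $Y_x,Y_x'$ whose entries are mutually independent Poisson variables. Both vectors have mean $\lambda_x$, where
$$\lambda_{x,i}=s\,p_x\,m_{j_i}(\tau(x)),\qquad s=\frac{\beta n}{4J},\qquad \sum_x|\lambda_x|\le Js.$$
Let $F(\lambda)=\lambda_0\prod_{i\ge1}\min(1,\lambda_i/\lambda_0)$, with $F=0$ when $\lambda_0=0$. This function is $J$-Lipschitz in $\ell_1$. The target is $s^{-1}\sum_xf_xF(\lambda_x)$.

**Polynomial approximation.** Put $K=\lfloor\ln S/(64J)\rfloor$ and $L=64JK$. On $[0,L]^J$, substitute $\lambda_i=L(1-\cos y_i)/2$. Convolve $F$ in each $y_i$ with the Jackson kernel. This kernel is a nonnegative, even trigonometric polynomial of degree at most $K$, with integral one and second moment $O(K^{-2})$ on $[-\pi,\pi]$.

The result is a polynomial $\tilde F(\lambda)$ of degree at most $K$ in each variable, with $0\le\tilde F\le L$ on the cube. Shifting $y_i$ by $h$ changes $\lambda_i$ by at most $\sqrt{L\lambda_i}\,|h|+Lh^2/4$. Hence
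$$|\tilde F(\lambda)-F(\lambda)|=O\big(\sqrt{|\lambda|/K}+1/K\big)\quad\text{on }[0,L]^J.\tag{1}$$

Each coefficient of $\tilde F$ in the product Chebyshev basis is at most $2^JL$ in absolute value. The Chebyshev polynomial of degree $k$, shifted to $[0,1]$, has absolute coefficient sum at most $6^k$. As a polynomial in $\lambda/L$, therefore, $\tilde F$ has absolute coefficient sum at most $L(3\cdot6^K)^J$. This is at most $e^{L/16}$ for large $S$.

Replace each power $\lambda_i^k$ by the falling factorial $(Y_i)_k$. This gives an unbiased estimator $\hat F(Y)$ of $\tilde F(\lambda)$. For a Poisson count,
$$\mathbf E\big[(Y_i)_k^2\big]=\sum_{l=0}^k\binom kl^2l!\,\lambda_i^{2k-l}\le(\lambda_i+k)^{2k}.$$
By independence and the triangle inequality, for every $\lambda\ge0$,
$$\|\hat F(Y)\|_{L^2}\le e^{L/16}(1+|\lambda|/L)^{JK}\le e^{L/16+|\lambda|/64}.\tag{2}$$

**The estimator.** Let $Z_x=\hat F(Y_x)$ if $|Y_x'|\le L/2$, and $Z_x=F(Y_x)$ otherwise. The estimate is $s^{-1}\sum_xf_xZ_x$. Writing $\lambda=\lambda_x$, we bound the contributions to the bias of $Z_x$ as follows.

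- The second branch has probability at most $\min(1,2|\lambda|/L)$ and bias $O(\sqrt{|\lambda|})$. It contributes $O(|\lambda|/\sqrt K)$.
- If $|\lambda|\le L$, the first branch contributes at most the bound in (1).
- If $|\lambda|>L$, the first branch has probability at most $e^{-|\lambda|/8}$. By (2) and $F(\lambda)\le|\lambda|$, it contributes $O(1/K)$.

By Cauchy–Schwarz, the bias of the estimate is
$$O\Big(K^{-1/2}+\sqrt{S/(sK)}+S/(sK)\Big).$$
This is below $\eta/2$ when $C$ and $S$ are large.

The same cases give $\mathbf E(Z_x-F(\lambda_x))^2=O(e^{L/4}+|\lambda_x|)$. The $Z_x$ are independent and $e^L\le S$, so the estimate has variance $O((S^{5/4}+s)/s^2)=o(1)$. Chebyshev's inequality and a union bound over the $IM$ estimates complete the upper bound.

### C.2 Lower Bound

Let $\nu_0,\nu_1$ be equivalent, with $G(\nu_0)<\alpha$ and $G(\nu_1)>\epsilon$.

**Finite supports.** Round $U$ to a finite subset of $\mathcal U$, using the same map for both populations. Then replace $t$ by its conditional mean given the rounded profile and its cell in a fine finite partition of $T$. Both steps preserve equivalence. The topology of $T$ is given by a weighted $\ell_1$ distance between moments, which is convex, so both steps move points arbitrarily little. We may thus assume that $\nu_0$ and $\nu_1$ have finite support.

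Suppose there are $I$ profile values. Let $w(u)>0$ be the mass of $u$, and let $\nu_h^u$ be the conditional law of the type, for $h\in\{0,1\}$. The laws $\nu_0^u$ and $\nu_1^u$ have the same mean.

Use a uniform behavior policy and a single policy $\theta$. Its profile equals $u$ on a block of $S'=\lfloor S/I\rfloor$ contexts, for each $u$. Fix $\eta\in(0,1/4)$ so small that both strict inequalities for $G$ survive changes of $9\eta$ in total variation. Set
$$n=\Big\lfloor\frac{cS}{\ln S}\Big\rfloor,\quad K=\lceil2\ln S\rceil,\quad p_+=\frac{K}{8e^2n},\quad p_-=\frac{p_+}{K^2},\quad p_u=\frac{2w(u)}{S'}.$$
For a small enough constant $c>0$ and all large $S$, we have $p_u\le\eta p_-$ for every $u$.

**Matching moments.** Let $y_0,\dots,y_{K-2}$ be the extremal points of the Chebyshev polynomial of degree $K-2$, shifted to $[p_-,p_+]$. Let $\gamma_i$ be the Lagrange weights that evaluate a polynomial of this degree at $p_u$ from its values at these points.

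Since $p_u<p_-$, the weights alternate in sign. So $\sum_i|\gamma_i|$ is the absolute value of the shifted Chebyshev polynomial at $p_u$. This is at most its absolute value at zero, which gives
$$\sum_i|\gamma_i|\le\Big(\frac{K+1}{K-1}\Big)^{K-2}<8.$$
Write $[y]$ for the point mass at $y$, and define the signed measure $\sigma=\sum_i\gamma_i(p_u/y_i)^2[y_i]$. Then
$$\int p^k\,d\sigma=p_u^k\ \ (2\le k\le K),\qquad \|\sigma\|\le8\eta^2,\qquad \int p\,d|\sigma|\le8\eta p_u.\tag{3}$$

**Two priors.** Under prior $h$, each context in block $u$ independently draws a weight and a type $(p,t)$ from the subprobability measure
$$\tfrac12\Big(\big([p_u]+\sigma^-\big)\otimes\nu_h^u+\sigma^+\otimes\nu_{1-h}^u\Big).$$
With the remaining probability, which is the same under both priors, it receives weight zero and a fixed type. For one context, the difference between the priors is
$$\tfrac12\big([p_u]-\sigma\big)\otimes\big(\nu_0^u-\nu_1^u\big).\tag{4}$$

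Consider the measure that puts each context's weight on its profile and type. By (3), its expectation is $\nu_h$ plus a nonnegative measure of mass at most $8\eta$. Each of its finitely many atoms has variance at most $p_+(1+8\eta)=o(1)$.

With probability $1-o(1)$, therefore, the total weight is at least $1/2$ and the normalized population is within $9\eta$ of $\nu_h$. On this event, normalizing the weights gives an environment with $G<\alpha$ under prior $0$ and $G>\epsilon$ under prior $1$.

**Indistinguishability.** Log a context of weight $p$ a $\operatorname{Poisson}(4np)$ number of times. Let $o_t$ be the law of $(A,R)$ under type $t$, which is affine in $t$. By (4), the laws of one context's records under the two priors differ by
$$\frac12\sum_{l\ge0}\left(\int e^{-4np}\frac{(4np)^l}{l!}\,d\big([p_u]-\sigma\big)\right)\left(\int o_t^{\otimes l}\,d\big(\nu_0^u-\nu_1^u\big)\right).$$

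For $l=0$ and $l=1$, the second factor vanishes. For $l\ge2$, expand the exponential in the first factor. By (3), the terms of total degree at most $K$ in $p$ vanish. The second factor has norm at most $2$, and $\|[p_u]-\sigma\|\le2$. So the whole signed measure has norm at most
$$2\sum_{k>K}\frac{(8np_+)^k}{k!}\le2\sum_{k>K}e^{-k}\le\frac{2}{S^2}.$$
Contexts are independent, so the two laws of the entire log are within total variation distance $1/S$.

With probability $1-o(1)$, the log has at least $n$ records. In random order, and given their number, the records are independent draws from the normalized environment. Suppose $N(S)\le n$, and run the corresponding algorithm on the first $N(S)$ of them. It returns $\theta$ with probability at least $1-\delta-o(1)$ under prior $0$, and at most $\delta+o(1)$ under prior $1$. This is impossible for large $S$. Hence $N(S)>\lfloor cS/\ln S\rfloor$. $\square$

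## D Proof of Theorem 3: Optimal Reward

**Relaxed policies.** The laws of $(X,\phi_\theta(X))$ have a common first marginal, and $\mathcal U$ is compact. By Prokhorov's theorem, the relaxed policies form a compact set.

For continuous $f$ and $v\in L^1(d_X)$, the map
$$\rho\mapsto\int v(x)\int f\,d\rho_x\ d_X(dx)\tag{5}$$
is continuous. To see this, approximate $v$ in $L^1(d_X)$ by bounded continuous functions. It follows that $r(\rho)$ is continuous. Taking $v(x)=\int\psi\,d\kappa_x$ shows that $\rho\mapsto\nu_\rho^\kappa$ is continuous for each fixed $\kappa$.

**Robust lotteries.** Call a finitely supported subprobability measure $\ell$ on $\Theta$ *robust* if there is a $\delta'<\delta$ such that
$$\ell\{\theta:G(\nu_\theta^\kappa)\ge\epsilon\}\le\delta'\quad\text{for every refinement }\kappa.$$

Apply Lemma 2 to each subset of the support whose weight exceeds $\delta'$. For large $n$, under coverage, none of these subsets is suspect. Since subsets of suspect sets are suspect, $\ell$ is feasible in step 3 for large $n$.

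Under coverage, the chosen lottery then has expected reward at least $\sum_\theta\ell(\theta)r(\theta)-2c_n$. Hence, for every robust $\ell$,
$$\liminf_n\mathbf E[r(\hat\theta_n)]\ge\sum_\theta\ell(\theta)r(\theta).\tag{6}$$

**Part (a), comparison with $W$.** Take any algorithm that is $\delta$-Seldonian for tolerance $\epsilon'$. Restrict its output law under $P$ to a finite set of policies, and multiply by $1-\eta$ for some $\eta>0$. By Lemma 1, the resulting lottery is robust. Apply (6), enlarge the finite set, and let $\eta\to0$.

**Part (a), comparison with $V$.** Let $\rho$ satisfy $G(\nu_\rho^\kappa)\le\epsilon'$ for every refinement, and let $\theta_i\to\rho$. Apply Lemma 3 to the pairs whose values of $G$ differ by at least $\epsilon-\epsilon'$. This gives $I$ product monomials $f\psi$ and an $\eta>0$. For each product monomial, define
$$h_i(x)=f(\phi_{\theta_i}(x))-\int f\,d\rho_x.$$
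Then $|h_i|\le1$, and $h_i\to0$ weakly in $L^2(d_X)$ by (5).

Fix an integer $k>I/(2\eta^2\delta)$. Choose $k$ terms of the sequence one after another so that, for each of the $I$ monomials, $|\langle h_i,h_l\rangle|\le1/k$ whenever $i\ne l$. Weak convergence makes this possible. Each Gram matrix then has operator norm at most $2$.

For any refinement, put $v(x)=\int\psi\,d\kappa_x\in[0,1]$. The bound on the Gram matrix gives
$$\sum_{i=1}^k\Big(\int f\psi\,d\nu_{\theta_i}^\kappa-\int f\psi\,d\nu_\rho^\kappa\Big)^2=\sum_{i=1}^k\langle h_i,v\rangle^2\le2.$$

If $G(\nu_{\theta_i}^\kappa)\ge\epsilon$, then index $i$ contributes more than $4\eta^2$ to one of these $I$ sums. So at most $I/(2\eta^2)$ indices have this property, whatever $\kappa$ is. The uniform lottery on the $k$ terms is therefore robust. Starting far enough along the sequence makes its reward arbitrarily close to $r(\rho)$. Now apply (6).

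**Part (b).** The set of relaxed policies with $r(\rho)\ge v$ is compact. Since $v>V(\epsilon)$, it is covered by the open sets $\{\rho:G(\nu_\rho^\kappa)>\epsilon\}$. Take a finite subcover, of size $m$. By Lemma 1, the output lies in each member of the subcover with probability at most $\delta$. Also $r(\mathrm{NSF})=0<v$. Hence $\Pr_P(r(\hat\theta)\ge v)\le m\delta$.

**The limit.** Proposition 1 and part (a) give $W(\delta,\epsilon)\ge\sup_{\epsilon'<\epsilon}V(\epsilon')$. Part (b) gives $W(\delta,\epsilon)\le v+m\delta$ for each $v>V(\epsilon)$. Therefore
$$\sup_{\epsilon'<\epsilon}V(\epsilon')\le\lim_{\delta\to0}W(\delta,\epsilon)\le V(\epsilon).$$
The function $V$ is nondecreasing, so the two sides agree for all but countably many $\epsilon$. $\square$
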